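\documentclass[sigconf,nonacm]{acmart}

\usepackage{bm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bG}{\bm\Gamma}
\newcommand{\bL}{\bm\Lambda}
\newcommand{\bA}{\bm A}
\newcommand{\bB}{\bm B}
\newcommand{\bH}{\bm H}
\newcommand{\bI}{\bm I}
\newcommand{\bM}{\bm M}
\newcommand{\bU}{\bm U}
\newcommand{\bX}{\bm X}
\newcommand{\bY}{\bm Y}
\newcommand{\bZ}{\bm Z}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tdt}{\times\cdots\times}
\newcommand{\upp}[1]{^{(#1)}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Oblivious subspace embeddings for Tucker decompositions by rounding an eigenvector}
\author{Claude}
\date{Autonomous unpublished manuscript}

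\begin{abstract}
Pietrosanu, Jiang, and Kong gave Johnson--Lindenstrauss (JL) guarantees for exact and inexact Tucker decompositions that are compressed along every mode by matrices from an arbitrary JL-optimal family. This work proves both guarantees, with explicit constants, from two elementary facts. The squared norm of a tensor is a sum over its fibers, and a suitably scaled extreme eigenvector keeps half of its Rayleigh quotient when rounded to an integer vector. The proof needs no coherence estimates, cross-term bounds, moment assumptions, or covering numbers. A separate short argument strengthens the inexact guarantee. For a tensor with $q$ modes, distortion $\varepsilon$, and failure probability $\eta$, a mode with a fixed factor matrix of rank $R$ can be reduced to dimension $O(q^2\varepsilon^{-2}(R+\ln(q/\eta)))$, whatever the size of the data.
\end{abstract}

\keywords{dimension reduction, Johnson--Lindenstrauss, Kronecker product, subspace embedding, Tucker decomposition}

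\maketitle

\section{Background and Motivation}

Fitting a low-rank model to a large tensor is cheaper if each mode is first shortened by a random matrix. The compressed problem is a faithful substitute for the original when every candidate model has nearly the same loss in both. Guarantees of this kind descend from the Johnson--Lindenstrauss (JL) lemma~\cite{jl}. Call a linear map $\bA$ an \emph{$\varepsilon$-JL embedding} of a set $\cS$ of vectors or tensors if, in the Euclidean norm,
$$\big\lvert\norm{\bA x}^2-\norm{x}^2\big\rvert\leq\varepsilon\norm{x}^2\quad\text{for all }x\in\cS.$$

The models of interest here are Tucker decompositions~\cite{kolda},
$$[\bL\mid\bG_1,\ldots,\bG_q]=\bL\times_1\bG_1\cdots\times_q\bG_q\in\R^{n_1\tdt n_q},$$
with core $\bL\in\R^{R_1\tdt R_q}$ and factor matrices $\bG_k\in\R^{n_k\times R_k}$, where $R_k\leq n_k$. Given $\bA_k\in\R^{m_k\times n_k}$, the compression is
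$$L(\bZ)=\bZ\times_1\bA_1\cdots\times_q\bA_q.$$

Many analyses of tensor-structured embeddings concern a particular construction, such as products of CountSketch matrices~\cite{diao}, Kronecker fast JL transforms~\cite{malik}, or sub-Gaussian Khatri--Rao matrices~\cite{beretta}. Iwen et al.~\cite{iwen} instead allow any JL-optimal family and treat the canonical polyadic decomposition. Pietrosanu et al.~\cite{pjk} carry this framework over to the Tucker decomposition in two main results. Their Theorem~2.4 shows that $L$ embeds all tensors with given factor matrices. Their Theorem~2.6 shows that $L$ embeds all residuals $\bX-\bY$, where $\bX$ is arbitrary and one factor matrix of $\bY$ varies.

The proofs in \cite{pjk} renormalize the decomposition after each mode and bound the resulting changes in its core and its coherence. The inexact case further splits $\bX$ orthogonally and controls the cross terms through modified versions of two results of \cite{iwen}.

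This article gives a direct proof and makes two contributions.
\begin{itemize}
    \item We prove both theorems of \cite{pjk}, including both dimension bounds in the inexact case, from the same two short lemmas (Sections~\ref{sec:exact} and~\ref{sec:inexact}). Beyond the definition of an optimal family, we use only the union bound and the spectral theorem for symmetric matrices.
    \item We remove the size of the data from the inexact bound along every mode whose factor matrix is fixed (Section~\ref{sec:sharp}). This refinement is not needed for the first contribution.
\end{itemize}

We know of no other written proof of the two theorems, but a shorter one than that of \cite{pjk} can be assembled from earlier work, and ours is closest to it. A net of the sphere, counted by comparing volumes, turns a JL embedding into a subspace embedding (Sarl\'os~\cite{sarlos}; see also \cite[Lemma~3]{iwen}). Summation over blocks then handles Kronecker products, as in Chen et al.~\cite[Section~4]{chen} for product subspaces and Ahle \& Knudsen~\cite[Lemmas~12 and~13]{ak} for general ones. We keep this summation, which also appears in \cite{iwen}, and use a single form of it for both theorems. We replace the net and its volume estimate by the explicit set $\{-d,\ldots,d\}^d$ and the rounding of one eigenvector. Testing quadratic forms on grids is itself an old device~\cite{fks,fo}. The observation here is that the crudest grid is enough, since the logarithm it wastes is already present in the bounds of \cite{pjk}.

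\section{Theoretical Results}

\subsection{Notation}

Write $[q]=\{1,\ldots,q\}$. A \emph{mode-$k$ fiber} of a tensor $\bZ$ is a vector obtained by fixing every index except the $k$th. These fibers are the columns of the matricization $\bZ_{[k]}$, and $\bZ\times_k\bB$ is formed by applying $\bB$ to each of them. Hence
\begin{equation}\label{eq:fiber}
    \norm{\bZ\times_k\bB}^2=\sum_z\norm{\bB z}^2,
\end{equation}
where $z$ runs over the columns of $\bZ_{[k]}$. Multiplications along different modes commute. For $\ell\neq k$, every mode-$k$ fiber of $\bZ\times_\ell\bB$ is a linear combination of mode-$k$ fibers of $\bZ$. We set
$$\bZ\upp{0}=\bZ,\qquad\bZ\upp{k}=\bZ\upp{k-1}\times_k\bA_k,$$
so that $\bZ\upp{q}=L(\bZ)$.

Let $\rho\in(0,1)$. Following \cite{iwen,pjk}, a random matrix $\bA\in\R^{m\times n}$ from a \emph{$\rho$-optimal family} with constant $C$ has the following property. For each $\delta\in(0,1)$ and each finite nonempty $\cS\subset\R^n$ with
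\begin{equation}\label{eq:optimal}
    m\geq\frac{C}{\delta^2}\ln\Big(\frac{\abs{\cS}}{\rho}\Big),
\end{equation}
$\bA$ is a $\delta$-JL embedding of $\cS$ with probability at least $1-\rho$. We use this property only at the sizes $(m_k,n_k)$ that are drawn, whether or not $m_k<n_k$. If the modes use different families, then $C$ in a bound on $m_k$ is the constant of the $k$th family.

\subsection{Exact Decompositions}\label{sec:exact}

The first lemma passes from finite sets to subspaces.

\begin{lemma}\label{lem:round}
    Let $\cW_1,\ldots,\cW_N\subset\R^n$ be subspaces of dimension at most $d$, where $d$ is a positive integer, and let $\delta\in(0,1)$. Draw $\bA\in\R^{m\times n}$ from a $\rho$-optimal family with
    $$m\geq\frac{4Cd}{\delta^2}\ln\Big(\frac{(2d+1)N}{\rho}\Big).$$
    With probability at least $1-\rho$, $\bA$ is a $\delta$-JL embedding of every $\cW_i$.
\end{lemma}

\begin{proof}
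    Zero subspaces can be ignored. Let the columns of $\bU_i$ be an orthonormal basis of $\cW_i$. There are at most $N(2d+1)^d$ vectors $\bU_it$ in which $t$ has entries in $\{-d,\ldots,d\}$. By \eqref{eq:optimal}, $\bA$ is a $\delta/2$-JL embedding of them all with probability at least $1-\rho$.

    On this event, fix $i$ and let $\theta$ be an eigenvalue of largest modulus of $\bH=\bU_i^\top(\bA^\top\bA-\bI)\bU_i$. We must show that $\abs{\theta}\leq\delta$. Scale a corresponding eigenvector $v$ so that $\norm{v}_\infty=d$, and round its entries to nearest integers to obtain $t$. Then $\norm{t}_\infty=d$ and
    \begin{equation}\label{eq:close}
        \norm{t-v}^2\leq d/4\leq\norm{t}^2/4.
    \end{equation}
    The symmetric matrix $\bH-\theta\bI$ annihilates $v$ and has operator norm at most $2\abs{\theta}$. Therefore
    \begin{align*}
        \abs{\theta}\norm{t}^2&=\big\lvert t^\top\bH t-(t-v)^\top(\bH-\theta\bI)(t-v)\big\rvert\\
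        &\leq\frac{\delta}{2}\norm{t}^2+\frac{\abs{\theta}}{2}\norm{t}^2,
    \end{align*}
    which gives $\abs{\theta}\leq\delta$.
\end{proof}

The second lemma passes from fibers to tensors.

\begin{lemma}\label{lem:fiber}
    Let $\varepsilon\in(0,1)$ and $\delta=\varepsilon/(2q)$. If each $\bA_k$ is a $\delta$-JL embedding of the mode-$k$ fibers of $\bZ\upp{k-1}$, then $L$ is an $\varepsilon$-JL embedding of $\{\bZ\}$.
\end{lemma}

\begin{proof}
    By \eqref{eq:fiber}, for every $k\in[q]$,
    \begin{equation}\label{eq:step}
        \big\lvert\norm{\bZ\upp{k}}^2-\norm{\bZ\upp{k-1}}^2\big\rvert\leq\delta\norm{\bZ\upp{k-1}}^2.
    \end{equation}
    The $q$ steps thus change the squared norm by a factor between $(1-\delta)^q\geq1-\varepsilon$ and $(1+\delta)^q\leq e^{\varepsilon/2}\leq1+\varepsilon$.
\end{proof}

The next result contains Theorem~2.4 of \cite{pjk}. That theorem has $\max_\ell R_\ell^2$ in place of the leading factor $R_k$ below. It also assumes orthonormal factors and a further upper bound on $\varepsilon$.

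\begin{theorem}\label{th:exact}
    Let $\varepsilon,\eta\in(0,1)$. Fix $\bG_1,\ldots,\bG_q$ and let
    $$\cL=\{[\bL\mid\bG_1,\ldots,\bG_q]:\bL\in\R^{R_1\tdt R_q}\}.$$
    Draw the $\bA_k$s, not necessarily independently, from $\eta/q$-optimal families with
    $$m_k\geq\frac{48CR_kq^2}{\varepsilon^2}\ln\Big(\frac{R_k^2q}{\eta}\Big).$$
    With probability at least $1-\eta$, every $\bY\in\cL$ satisfies
    $$\big\lvert\norm{L(\bY)}^2-\norm{\bY}^2\big\rvert\leq\varepsilon\norm{\bY}^2.$$
\end{theorem}

\begin{proof}
    If $q=R_1=1$, then one vector spans $\cL$ and \eqref{eq:optimal} gives the claim. Otherwise $(2R_k+1)q\leq(R_k^2q)^3$ for all $k$. Lemma~\ref{lem:round} then applies to the column space of $\bG_k$ with $N=1$, $d=R_k$, $\delta=\varepsilon/(2q)$, and $\rho=\eta/q$. With probability at least $1-\eta$, each $\bA_k$ is therefore a $\delta$-JL embedding of the column space of $\bG_k$. For $\bY\in\cL$, this space contains the mode-$k$ fibers of $\bY$ and hence those of $\bY\upp{k-1}$. Apply Lemma~\ref{lem:fiber}.
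\end{proof}

\subsection{Inexact Decompositions}\label{sec:inexact}

The fibers of a residual $\bX-\bY$ need not share a small subspace. However, the fiber in any one position stays in a small subspace as $\bY$ varies, and that is all Lemma~\ref{lem:round} requires.

The next result contains Theorem~2.6 of \cite{pjk}, whose parameter $D_j$ is at least $(2p+1)N_k$ in the notation below. The extra restriction on $\varepsilon$ and the condition $2R_j<n_j$ imposed there are not needed. Independent draws, a nonzero core, and permission to take $m_k\geq n_k$ are implicit in that theorem, as Appendix~\ref{app} explains.

\begin{theorem}\label{th:inexact}
    Let $q\geq2$, $j\in[q]$, and $\varepsilon,\eta\in(0,1)$. Fix a tensor $\bX\in\R^{n_1\tdt n_q}$, a core $\bL\neq0$, and factor matrices $\bG_k$, $k\neq j$, with orthonormal columns. Put
    \begin{gather*}
        \cL_j=\{[\bL\mid\bG_1,\ldots,\bG_q]:\bG_j^\top\bG_j=\bI_{R_j}\},\\
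        p=\dim\spn\cL_j,\qquad N_k=\prod_{\ell<k}\min\{m_\ell,n_\ell\}\prod_{\ell>k}n_\ell.
    \end{gather*}
    Draw the $\bA_k$s independently from $\eta/(2q)$-optimal families with
    \begin{equation}\label{eq:first}
        m_k\geq\frac{64Cq^2p}{\varepsilon^2}\ln\Big(\frac{2(2p+1)N_k(q-1)}{\eta}\Big).
    \end{equation}
    With probability at least $1-\eta$, every $\bY\in\cL_j$ satisfies
    \begin{equation}\label{eq:loss}
        \big\lvert\norm{L(\bX-\bY)}^2-\norm{\bX-\bY}^2\big\rvert\leq\varepsilon\norm{\bX-\bY}^2.
    \end{equation}
    Moreover, with $\tilde n=\max_kn_k$, condition \eqref{eq:first} holds whenever
    \begin{equation}\label{eq:second}
        m_k\geq\frac{64C(q+1)^3p}{\varepsilon^2}\ln\Big(\frac{4\tilde n}{\eta^{1/(q+1)}}\Big).
    \end{equation}
\end{theorem}

\begin{proof}
    If $m_\ell>n_\ell$, replace $\bA_\ell$ by the $n_\ell\times n_\ell$ matrix $(\bA_\ell^\top\bA_\ell)^{1/2}$. Every norm $\norm{\bA_\ell x}$ is unchanged. Hence so are the conclusion of Lemma~\ref{lem:round} and, by \eqref{eq:fiber} with mode $\ell$ applied last, every norm $\norm{L(\bZ)}$. Now $\bZ\upp{k-1}$ has $N_k$ mode-$k$ fibers.

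    Let $\cV=\spn(\{\bX\}\cup\cL_j)$. Fix $k$ and condition on $\bA_1,\ldots,\bA_{k-1}$. The $i$th mode-$k$ fiber of $\bZ\upp{k-1}$ is a linear function of $\bZ$. As $\bZ$ ranges over $\cV$, it ranges over a subspace $\cW_i$ of dimension at most $p+1$. Apply Lemma~\ref{lem:round} to $\bA_k$ with
    $$N=N_k,\quad d=p+1,\quad\delta=\varepsilon/(2q),\quad\rho=\eta/(2q).$$
    After a union bound over $k$, the hypothesis of Lemma~\ref{lem:fiber} holds for all $\bZ\in\cV$ at once with probability at least $1-\eta/2$. Taking $\bZ=\bX-\bY$ gives \eqref{eq:loss}.

    It remains to check the constants. Let $x\geq6$ be the argument of the logarithm in \eqref{eq:first}. Then $d\leq2p$ and $(2d+1)N/\rho\leq10x/3\leq x^2$, so \eqref{eq:first} supplies the dimension that Lemma~\ref{lem:round} requires. Finally, $\bY$ is linear in $\bG_j$, so $p\leq n_jR_j\leq\tilde n^2$. Since $N_k\leq\tilde n^{q-1}$,
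    $$\eta x\leq6(q-1)\tilde n^{q+1}\leq(4\tilde n)^{q+1},$$
    and \eqref{eq:second} implies \eqref{eq:first}.
\end{proof}

This completes the proof of both theorems of \cite{pjk}.

\subsection{Sharper Embedding Dimensions}\label{sec:sharp}

The factor $N_k$ above comes from testing every fiber. We now show that a constant number of random combinations of the fibers will do, in the spirit of randomized trace estimation~\cite{hutchinson}. The tool is the following fourth-moment estimate, which He et al.~\cite{he} prove with a better constant.

\begin{lemma}\label{lem:trace}
    If $\bB$ is symmetric with $\tr\bB>0$ and $g$ is a standard Gaussian vector, then $\Pr(g^\top\bB g>0)\geq1/60$.
\end{lemma}

\begin{proof}
    Let $\xi=g^\top\bB g-\tr\bB$. Diagonalizing $\bB$ gives $\xi=\sum_i\beta_i(\zeta_i^2-1)$, where the $\zeta_i$s are independent standard normals. The first, second, and fourth moments of $\zeta_i^2-1$ are $0$, $2$, and $60$. Thus $\E\xi=0$, $\E\xi^2=2\sum_i\beta_i^2$, and
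    $$\E\xi^4=60\sum_i\beta_i^4+12\sum_{i\neq\ell}\beta_i^2\beta_\ell^2\leq15(\E\xi^2)^2.$$
    Scale $\bB$ so that $\E\xi^2=1$. By the H\"older and Cauchy--Schwarz inequalities,
    $$1\leq(\E\abs{\xi})^2\,\E\xi^4\leq60(\E\max\{\xi,0\})^2\leq60\Pr(\xi>0).$$
    Since $\xi>0$ implies $g^\top\bB g>0$, the claim follows.
\end{proof}

\begin{theorem}\label{th:sharp}
    Let $\varepsilon,\eta\in(0,1)$. Fix $\bX\in\R^{n_1\tdt n_q}$ and any set $\cL$ of tensors of the same size. Let $p=\dim\spn\cL$, let $\mathcal{U}_k$ be the span of the mode-$k$ fibers of all members of $\cL$, and put
    $$d_k=1+\min\{p,\dim\mathcal{U}_k\}.$$
    Let the $\bA_k$s be independent, with each one either the identity or drawn from an $\eta/(2q)$-optimal family with
    $$m_k\geq\frac{16Cq^2}{\varepsilon^2}\Big(d_k\ln12+\ln\frac{120q}{\eta}\Big).$$
    With probability at least $1-\eta$, \eqref{eq:loss} holds for every $\bY\in\cL$.
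\end{theorem}

\begin{proof}
    We first shrink the grid in Lemma~\ref{lem:round}. For a subspace of dimension exactly $d$, test the vectors $t\in\mathbb{Z}^d$ with $\norm{t}_1\leq2d$. Their number is at most
    $$\sum_{t\in\mathbb{Z}^d}2^{2d-\norm{t}_1}=12^d.$$
    Scale the eigenvector so that $\norm{v}_1=3d/2$. Its rounding satisfies $d\leq\norm{t}_1\leq2d$, and $\norm{t}^2\geq\norm{t}_1$ because $t$ has integer entries. So \eqref{eq:close} still holds, and the conclusion of Lemma~\ref{lem:round} is valid whenever
    \begin{equation}\label{eq:small}
        m\geq4C\delta^{-2}\ln(12^dN/\rho).
    \end{equation}

    Let $\delta=\varepsilon/(2q)$ and $\cV=\spn(\{\bX\}\cup\cL)$. Let $F_k$ be the event that \eqref{eq:step} fails for some $\bZ\in\cV$. By a union bound and the last line of the proof of Lemma~\ref{lem:fiber}, it suffices to show that $\Pr(F_k)\leq\eta/q$. This is trivial if $\bA_k$ is the identity. Otherwise, condition on $\bA_1,\ldots,\bA_{k-1}$ for the rest of the proof.

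    Take standard Gaussian vectors $g_1,\ldots,g_{60}$, independent of each other and of $\bA_k$, and put
    $$\cW_i=\{\bZ\upp{k-1}_{[k]}g_i:\bZ\in\cV\}.$$
    Each $\cW_i$ is a linear image of $\cV$ and lies in the span of $\mathcal{U}_k$ and $\bX\upp{k-1}_{[k]}g_i$. Hence $\dim\cW_i\leq d_k$. Let $E$ be the event that $\bA_k$ fails to be a $\delta$-JL embedding of some $\cW_i$. Conditioning on the $g_i$s and using \eqref{eq:small} with $N=60$ gives $\Pr(E)\leq\eta/(2q)$.

    Now fix instead a value of $\bA_k$ for which $F_k$ occurs. Choose $\bZ\in\cV$ violating \eqref{eq:step} and write $\bM=\bZ\upp{k-1}_{[k]}$. For one choice of sign,
    $$\bB=\pm\bM^\top(\bA_k^\top\bA_k-\bI)\bM-\delta\bM^\top\bM$$
    has positive trace. If $g_i^\top\bB g_i>0$, then the $\delta$-JL inequality fails at $\bM g_i\in\cW_i$, so $E$ occurs. By Lemma~\ref{lem:trace}, this happens for some $i$ with probability at least $1-(59/60)^{60}>1/2$. Averaging over $\bA_k$ gives $\Pr(F_k)\leq2\Pr(E)\leq\eta/q$.
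\end{proof}

\section{Significance and Impact}

The proofs show that the Tucker structure enters these guarantees only through the dimensions of the spaces in which the fibers lie. The bounds on those dimensions survive multiplication along the other modes, so nothing has to be tracked from one mode to the next. Uniformity over $\cL_j$ also comes without extra work. By contrast, the first step of the sketch of Theorem~2.6 in \cite{pjk} treats one $\bY$ at a time, with test vectors that depend on the varying factor $\bG_j$.

Theorem~\ref{th:sharp} matters because the bound of Theorem~\ref{th:inexact} permits little compression. It is proportional to $p\geq n_j$ along every mode. Consider instead a factor update that leaves mode $j$ uncompressed, as in the algorithm of \cite{pjk}. For $k\neq j$ we have $\dim\mathcal{U}_k\leq R_k$, so
$$m_k=O\big(q^2\varepsilon^{-2}(R_k+\ln(q/\eta))\big)$$
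suffices, even if $\bG_j$ and $\bL$ vary together. By \eqref{eq:loss}, any minimizer of the compressed loss then has squared error within a factor $(1+\varepsilon)/(1-\varepsilon)$ of the optimum. The linear dependence on $R_k$ in \eqref{eq:loss} cannot be improved: when $\bX=0$ and the core is free, $\bA_k$ must be injective on the column space of $\bG_k$.

Bounds free of the ambient dimension were already known for distributions with a JL moment property, which is preserved by taking a Kronecker product with the identity~\cite{ak,ahle}. The definition of an optimal family says nothing about the size of the distortion when an embedding fails, so it provides no moment bounds. Lemma~\ref{lem:trace} takes their place. We are not aware of an earlier use of it for this purpose.

As in \cite{pjk}, the results concern factor matrices that are fixed before the embeddings are drawn. They do not address the convergence of an alternating algorithm or the reuse of one embedding across updates. We propose no new algorithm and refer to \cite{pjk} for an empirical evaluation.

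\appendix

\section{Additional Background Results}\label{app}

This appendix explains the three conventions under which we read Theorem~2.6 of \cite{pjk}. None of it is used in the proofs above.

\begin{lemma}\label{lem:p}
    For any core $\bL$, the set $\cL_j$ of Theorem~\ref{th:inexact} spans a space of dimension $p=n_j\rank\bL_{[j]}$.
\end{lemma}

\begin{proof}
    Any unit vector $u$ is the $r$th column of some $n_j\times R_j$ matrix with orthonormal columns. Negating that column and subtracting gives $2ue_r^\top$, so such matrices span $\R^{n_j\times R_j}$. Next, $\bY_{[j]}=\bG_j\bL_{[j]}\bm K^\top$, where the Kronecker product $\bm K$ of the other factors has orthonormal columns. Thus $\spn\cL_j$ is isomorphic to the space of matrices with $n_j$ rows, each in the row space of $\bL_{[j]}$.
\end{proof}

\paragraph{Nonzero core}
If $\bL=0$, then $p=0$ and the bound of \cite{pjk} places no condition on the $m_k$s, while the conclusion still asserts that the norm of an arbitrary $\bX$ is preserved. This case must be excluded there. Theorem~\ref{th:sharp} covers it with $d_k=1$.

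\paragraph{Sizes with $m\geq n$}
Optimality is defined in \cite{pjk} for $m<n$. By Lemma~\ref{lem:p}, however, a nonzero core has $p\geq n_j$, so the bound of that paper forces $m_j>n_j$ once its constant is at least $1$. One must therefore either assume the defining property at these sizes too, or leave such modes uncompressed. Our proof covers both readings, since the identity is a $\delta$-JL embedding of every set.

\paragraph{Independence}
The draws are independent in the framework of \cite{iwen} that \cite{pjk} adopts, and the inexact theorem can fail otherwise. Take $q=j=3$, $n_1=n_2=n$, $n_3=1$, and all $R_k=1$, so that $p=1$. Choose $\bX$ so that $\bX-\bY=\bI_n$ for some $\bY\in\cL_3$. Matrices with $m$ rows and independent uniform entries $\pm m^{-1/2}$ form an optimal family~\cite{achlioptas}. Draw all three embeddings from it, but with $\bA_1=\bA_2=\bA$. Then $\bA_3$ is a unit vector, and
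$$\norm{L(\bX-\bY)}^2=\norm{\bA\bA^\top}_{\mathrm F}^2\geq\frac{(\tr\bA\bA^\top)^2}{m}=\frac{n}{m}\norm{\bX-\bY}^2.$$
For fixed $\varepsilon$ and $\eta$, the dimension bounds allow $m=O(\ln n)$, so \eqref{eq:loss} fails with certainty for large $n$.

\end{document}
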